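\documentclass[a4paper,10pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tN}{\widetilde{\mathcal{N}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\tK}{\widetilde{\mathbf{K}}}

\title{A Short Proof of the Lebesgue Constant Bound\\
for Slightly Perturbed Chebyshev Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let each of the $p\ge2$ first-kind Chebyshev nodes be moved by at most $c$ times their minimum separation, where $c<1/2$ is fixed. Singh, Dutta and Ambikasaran proved that the Lebesgue constant then grows by a factor of at most $p^C$, and they built the analysis of their LoCCA method on this theorem. We give a proof that consists of one spacing estimate and one chain of inequalities. It compares the perturbed Lagrange basis at a given point with the unperturbed basis at a nearby point that keeps away from all the nodes. The proof also replaces $p^C$ by a constant depending only on $c$, which gives the $\cO(\log p)$ growth conjectured by those authors. We add short derivations of their interpolation error bound and, for tensor-product nodes under explicit hypotheses on the skeleton and the interpolation error, of their cross-approximation bound.
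\end{abstract}

\paragraph{MSC Classification:} 41A05, 41A10, 65D05, 65F55.

\section{Introduction}\label{sec:intro}

Interpolation at Chebyshev nodes is a standard way to compress the matrix of a smooth kernel. Its reliability comes from the Lebesgue constant $\Lambda_p$ of the $p$ nodes, which grows only like $\log p$. The Localized Chebyshev Cross Approximation (LoCCA) of Singh, Dutta and Ambikasaran \cite{SDA} replaces each node by a nearby data point, so it requires a bound on the Lebesgue constant $\tilde\Lambda_p$ of the displaced nodes.

Let $m$ be the minimum separation of the Chebyshev nodes, and let $\delta$ bound the displacements. The main theorem of that paper \cite[Theorem~4.1]{SDA} states that
\begin{equation}\label{eq:SDA}
  \tilde\Lambda_p\le p^C\Lambda_p\qquad\text{whenever }\delta\le m/4,
\end{equation}
with $C$ independent of $p$. By \cite[Remark~2.1]{SDA}, the fraction $1/4$ may be replaced by any fixed $c<1/2$. The other two theorems of \cite{SDA} are derived from \eqref{eq:SDA}.

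\paragraph{Earlier Works:}
For smaller displacements there is a very short argument. Piazzon and Vianello \cite{PV} use Markov's inequality to show that $\tilde\Lambda_p\le\Lambda_p/(1-\alpha)$ when $\delta(p-1)^2\Lambda_p\le\alpha<1$. This requires $\delta=\cO(1/(p^2\log p))$, whereas $m$ is of order $1/p^2$. The angular versions of Vianello \cite{V} and Wu \cite{Wu} allow larger displacements in the interior, but keep the same restriction near the endpoints. For trigonometric interpolation, Austin and Trefethen \cite{AT} obtain a polynomial bound for displacements up to a fixed fraction, below one half, of the grid spacing. Their proof is long.

The work closest to ours in method is the study of rounding errors by Mascarenhas and de Camargo \cite{MC1,MC2}. They evaluate the perturbed and unperturbed node products at two different points, related by a piecewise linear map between the node sets. For second-kind Chebyshev nodes they also bound the resulting sums without a logarithmic loss. Lemmas~1 and~2 of \cite{MC1} together compare the two Lagrange bases when certain sums of relative changes in the node distances are less than one. That hypothesis does not cover \eqref{eq:SDA}, where a single term of those sums can be arbitrarily close to one.

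The proof of \eqref{eq:SDA} in \cite{SDA} compares the two Lagrange bases factor by factor at the same point $x$. Their quotient has poles at the unperturbed nodes. The argument therefore splits into three cases according to the distance from $x$ to the nearest node, and two of these split again. It uses two summation lemmas, the mean value theorem, Markov's inequality, and the derivative of the Chebyshev polynomial at its zeros. This suggests the following question.

\begin{center}
\fbox{\parbox{0.86\textwidth}{Can the two Lagrange bases be compared by a single estimate that holds at every point of the interval and for every $c<1/2$?}}
\end{center}

\paragraph{Our Contribution:}
They can. We evaluate the perturbed basis at $x$, and the unperturbed basis at a point $z$ that is within $m$ of $x$ and at least $m/2$ from every node. Nothing is lost, because $\Lambda_p$ is a maximum over all points. The poles disappear, and the triangle inequality bounds every factor in the same way.

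The factorwise comparison is shared with \cite{SDA}, and the idea of moving the evaluation point appears in \cite{MC1,MC2}. What changes here is that the point is moved away from the nodes instead of along with them. No map between the node sets is needed, and no smallness condition beyond $c<1/2$.

\paragraph{Highlights of the Article:}
All the results assume $\delta\le cm$ with $c<1/2$ fixed.
\begin{itemize}
\item Theorem~\ref{thm:main} proves \eqref{eq:SDA} for every $p\ge2$, with a constant in place of $p^C$. Its proof uses only Lemma~\ref{lem:sum}.
\item It follows that $\tilde\Lambda_p=\cO(\log p)$, as conjectured in \cite[Remark~4.1]{SDA}. The stronger additive form of that conjecture is false (Remark~\ref{rem:conj}).
\item Theorem~\ref{thm:interp} gives \cite[Theorem~4.2]{SDA} and its extension to tensor-product grids in one step.
\item Theorem~\ref{thm:cross} obtains the bound of \cite[Theorem~4.3]{SDA} from one algebraic identity. It assumes tensor-product nodes, a small interpolation error and a stable skeleton. The proof in \cite{SDA} uses all three properties, but the LoCCA algorithm does not guarantee them in general (Remark~\ref{rem:hyp}).
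\end{itemize}

\paragraph{Outline of the Article:}
Section~\ref{sec:prelim} fixes the notation and proves the spacing estimate. Section~\ref{sec:theory} proves the main theorem and then its consequences. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:qr} treats the choice of the skeleton.

\section{Preliminaries}\label{sec:prelim}

Table~\ref{tab:notation} lists the symbols used throughout.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Description}\\
\hline
$\xi_i,\ \tilde\xi_i$ & Chebyshev nodes and their displaced positions, $1\le i\le p$\\
$m,\ \delta$ & Minimum separation of the $\xi_i$, and bound on the displacements\\
$l_i,\ \tilde l_i$ & Lagrange bases of the two node sets\\
$\Lambda_p,\ \tilde\Lambda_p$ & Lebesgue constants of the two node sets on $[-1,1]$\\
\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
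\end{table}

\subsection{Basic Definitions}

Let $p\ge2$, and put
\[
  \xi_i=\cos\theta_i,\qquad \theta_i=\frac{(2i-1)\pi}{2p}\quad(1\le i\le p),
  \qquad m=\min_{i\ne j}|\xi_i-\xi_j|.
\]
Fix $c\in(0,1/2)$. The perturbed nodes are any points $\tilde\xi_1,\dots,\tilde\xi_p\in[-1,1]$ with
\begin{equation}\label{eq:pert}
  |\tilde\xi_i-\xi_i|\le\delta\le cm\qquad(1\le i\le p).
\end{equation}
They are distinct, because for $i\ne j$
\begin{equation}\label{eq:sep}
  |\tilde\xi_i-\tilde\xi_j|\ge|\xi_i-\xi_j|-2cm\ge(1-2c)\,|\xi_i-\xi_j|.
\end{equation}
The Lagrange basis and the Lebesgue constant are
\[
  l_i(x)=\prod_{j\ne i}\frac{x-\xi_j}{\xi_i-\xi_j},
  \qquad
  \Lambda_p=\max_{x\in[-1,1]}\sum_{i=1}^p|l_i(x)|.
\]
The same formulas with the perturbed nodes define $\tilde l_i$ and $\tilde\Lambda_p$. It is classical \cite[Section~1.3]{Riv} that
\begin{equation}\label{eq:classical}
  \Lambda_p=\sum_{i=1}^p|l_i(1)|\le\frac2\pi\log p+1.
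\end{equation}
The comparison of $\tilde\Lambda_p$ with $\Lambda_p$ does not use \eqref{eq:classical}.

\subsection{Spacing of the Chebyshev Nodes}

\begin{lemma}\label{lem:sum}
Let $z\in[-1,1]$ be a Chebyshev node, or a point at distance at least $m/2$ from all the Chebyshev nodes. Then
\[
  S(z):=\sum_{j:\ \xi_j\ne z}\frac{m}{|z-\xi_j|}\le21.
\]
\end{lemma}

\begin{proof}
We have $m\le\xi_1-\xi_2=2\sin\frac{\pi}{p}\sin\frac{\pi}{2p}\le10/p^2$. If $|i-j|=s$, then $\frac{\theta_i+\theta_j}{2}$ lies between $\frac{s\pi}{2p}$ and $\pi-\frac{s\pi}{2p}$, so
\begin{equation}\label{eq:quad}
  |\xi_i-\xi_j|=2\sin\frac{\theta_i+\theta_j}{2}\,\sin\frac{s\pi}{2p}
  \ge2\sin^2\frac{s\pi}{2p}\ge\frac{2s^2}{p^2}\ge\frac{ms^2}{5}.
\end{equation}
On each side of $z$, the closest node contributes at most $2$ to $S(z)$, and the node $s$ places beyond it contributes at most $5/s^2$. Hence $S(z)\le2(2+5\pi^2/6)<21$.
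\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Stability of the Lebesgue Constant}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $p\ge2$ and $0<c<1/2$, and let the perturbed nodes satisfy \eqref{eq:pert}. Then
\[
  \tilde\Lambda_p\le A\,\Lambda_p,\qquad\text{where } A=\exp\Big(42+\frac{21}{1-2c}\Big).
\]
In particular, $\tilde\Lambda_p\le p^C\Lambda_p$ with $C=\log_2A$, and $\tilde\Lambda_p=\cO(\log p)$ for fixed $c$.
\end{theorem}

\begin{proof}
Fix $x\in[-1,1]$, and choose $z\in[-1,1]$ with
\[
  |z-x|\le m\qquad\text{and}\qquad |z-\xi_j|\ge m/2\quad\text{for all }j.
\]
The choice $z=x$ works unless $|x-\xi_k|<m/2$ for some $k$. In that event, take the point at distance $m/2$ from $\xi_k$ in the direction of an adjacent node.

The triangle inequality gives $|x-\tilde\xi_j|\le|z-\xi_j|+2m$ and $|\xi_i-\xi_j|\le|\tilde\xi_i-\tilde\xi_j|+m$. Using \eqref{eq:sep}, then $1+t\le e^t$, and then Lemma~\ref{lem:sum}, we obtain for every $i$
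\begin{align*}
  \frac{|\tilde l_i(x)|}{|l_i(z)|}
  =\prod_{j\ne i}\frac{|x-\tilde\xi_j|}{|z-\xi_j|}\cdot\frac{|\xi_i-\xi_j|}{|\tilde\xi_i-\tilde\xi_j|}
  &\le\prod_{j\ne i}\Big(1+\frac{2m}{|z-\xi_j|}\Big)\Big(1+\frac{m}{(1-2c)|\xi_i-\xi_j|}\Big)\\
  &\le\exp\Big(2S(z)+\frac{S(\xi_i)}{1-2c}\Big)\le A.
\end{align*}
Therefore $\sum_i|\tilde l_i(x)|\le A\sum_i|l_i(z)|\le A\Lambda_p$.
\end{proof}

We have made no attempt to reduce the value of $A$.

\begin{remark}\label{rem:general}
The polynomial bound \eqref{eq:SDA} does not even need \eqref{eq:quad}. Any $p\ge2$ ordered nodes in $[-1,1]$ with minimum separation $m>0$ satisfy $|\xi_i-\xi_j|\ge m|i-j|$. The count in Lemma~\ref{lem:sum} then gives $S(z)\le2\big(2+\sum_{s<p}1/s\big)\le6+2\log p\le11\log p$. The proof above yields $\tilde\Lambda_p\le p^{22+11/(1-2c)}\Lambda_p$ under \eqref{eq:pert}. Thus \eqref{eq:SDA} holds for every set of distinct nodes in $[-1,1]$.
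\end{remark}

\begin{remark}\label{rem:conj}
The conjecture in \cite[Remark~4.1]{SDA} reads $\tilde\Lambda_p=\Lambda_p+\cO(\delta)=\cO(\log p+\delta)$. Theorem~\ref{thm:main} proves the logarithmic bound. The additive estimate fails for $\tilde\xi_j=\xi_j/(1+\delta)$. Indeed, for these nodes
\[
  |\tilde l_i(1)|=|l_i(1+\delta)|=|l_i(1)|\prod_{j\ne i}\Big(1+\frac{\delta}{1-\xi_j}\Big)
  \ge|l_i(1)|\Big(1+\frac{\delta p^2}{12}\Big),
\]
since the product contains $j=1$ or $j=2$, and $1-\xi_1\le1-\xi_2\le\theta_2^2/2<12/p^2$. By \eqref{eq:classical}, $\tilde\Lambda_p-\Lambda_p\ge\delta p^2\Lambda_p/12$, which is not $\cO(\delta)$ as $p\to\infty$.
\end{remark}

\subsection{Error Bounds for Interpolants in One and Several Variables}

Let $\Omega=[-1,1]^d$ with $d\ge1$. Write $\|\cdot\|_\infty$ for the supremum norm on $\Omega$, and put $\|f\|_{C^1}=\|f\|_\infty+\sum_{k=1}^d\|\partial_kf\|_\infty$. A \emph{perturbed grid} is a Cartesian product of $d$ node sets that each satisfy \eqref{eq:pert}. Let $\mathbf I_p$ and $\tilde{\mathbf I}_p$ denote interpolation, of degree less than $p$ in each variable, on the Chebyshev grid and on a perturbed grid respectively.

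The Lagrange basis of a product grid consists of products of univariate basis polynomials. The sum of their absolute values is therefore at most $\Lambda_p^d$ for the Chebyshev grid. By Theorem~\ref{thm:main}, for a perturbed grid it is at most
\begin{equation}\label{eq:Gamma}
  \Gamma:=(A\Lambda_p)^d.
\end{equation}

The next proof combines the mean value theorem with Markov's inequality, as in \cite{PV}; see also \cite[Theorem~1]{MC1}. Markov's inequality states that $\max|Q'|\le n^2\max|Q|$ on $[-1,1]$ for every polynomial $Q$ of degree at most $n$ \cite[Chapter~4]{DL}.

\begin{theorem}[Stability of the Interpolant]\label{thm:interp}
For every perturbed grid and every $f\in C^1(\Omega)$,
\[
  \|\mathbf I_pf-\tilde{\mathbf I}_pf\|_\infty\le d\,p^2\,\Gamma\,\delta\,\Lambda_p^d\,\|f\|_{C^1}.
\]
\end{theorem}

\begin{proof}
Put $g=\mathbf I_pf-f$. Since $\tilde{\mathbf I}_p$ reproduces the polynomial $\mathbf I_pf$, we have $\mathbf I_pf-\tilde{\mathbf I}_pf=\tilde{\mathbf I}_pg$. The function $g$ vanishes on the Chebyshev grid. Hence, at each point of the perturbed grid,
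\[
  |g|\le\delta\sum_{k=1}^d\|\partial_kg\|_\infty
  \le\delta\sum_{k=1}^d\big(p^2\Lambda_p^d\|f\|_\infty+\|\partial_kf\|_\infty\big)
  \le d\,p^2\,\delta\,\Lambda_p^d\,\|f\|_{C^1}.
\]
Interpolating these values multiplies the bound by at most $\Gamma$.
\end{proof}

For $d=1$ this is \cite[Theorem~4.2]{SDA}, with the constant $\widehat C_p=Ap^2\Lambda_p=\cO(p^2\log p)$. For $d>1$ it gives the multivariate extension in \cite[Section~4.2]{SDA}, with the constant $dp^2\Gamma$.

\subsection{Error Bound for the Cross Approximation}

Let $\cX$ and $\cY$ be boxes in $\mathbb R^d$, each identified with $\Omega$ by an affine map, and let $\cK:\cX\times\cY\to\mathbb R$ be a kernel. Let $\cN_\cX\subset\cX$ and $\cN_\cY\subset\cY$ be perturbed grids, with Lagrange bases written as row vectors $L_\cX(x)$ and $L_\cY(y)$. A \emph{skeleton} is a pair of subsets $\tN_\cX\subset\cN_\cX$ and $\tN_\cY\subset\cN_\cY$ of the same size $r\ge1$. Put $\bK=\cK(\cN_\cX,\cN_\cY)$ and $\tK=\cK(\tN_\cX,\tN_\cY)$.

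\begin{theorem}[Cross Approximation]\label{thm:cross}
Suppose that the following hold for some $\varepsilon>0$ and $q\ge1$.
\begin{itemize}
\item[\textup{(H1)}] $|\cK(x,y)-L_\cX(x)\,\bK\,L_\cY(y)^\top|\le\varepsilon$ on $\cX\times\cY$.
\item[\textup{(H2)}] $\|\bK-U\tK V^\top\|_2\le\varepsilon$ for some matrices $U$ and $V$ of spectral norm at most $q$, whose rows at the skeleton points form the identity matrix.
\item[\textup{(H3)}] $\tK$ is invertible and $\|\tK^{-1}\|_2\le q/\varepsilon$.
\end{itemize}
Then, for all $x\in\cX$ and $y\in\cY$,
\[
  \big|\cK(x,y)-\cK(x,\tN_\cY)\,\tK^{-1}\,\cK(\tN_\cX,y)\big|\le10\,r\,q\,\Gamma^4\,\varepsilon .
\]
\end{theorem}

\begin{proof}
Put $u=L_\cX(x)U$, $v=L_\cY(y)V$ and $E(x,y)=\cK(x,y)-u\tK v^\top$. By \eqref{eq:Gamma}, the vectors $L_\cX(x)$ and $L_\cY(y)$ have Euclidean norm at most $\Gamma$. So (H1) and (H2) give $\|u\|_2,\|v\|_2\le q\Gamma$ and $|E|\le\varepsilon+\Gamma^2\varepsilon\le\eta:=2\Gamma^2\varepsilon$.

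At the skeleton points, $u$ and $v$ are the coordinate vectors. Hence $\cK(x,\tN_\cY)=u\tK+a$ and $\cK(\tN_\cX,y)=\tK v^\top+b$, where the row $a=E(x,\tN_\cY)$ and the column $b=E(\tN_\cX,y)$ have norm at most $\sqrt r\,\eta$. Multiplying out,
\[
  \cK(x,y)-\cK(x,\tN_\cY)\,\tK^{-1}\,\cK(\tN_\cX,y)=E(x,y)-ub-av^\top-a\tK^{-1}b .
\]
By (H3), the right side is at most $\eta\,(1+2\sqrt r\,q\Gamma+2rq\Gamma^2)\le10\,rq\Gamma^4\varepsilon$ in absolute value.
\end{proof}

\begin{remark}\label{rem:hyp}
The cancellation between $\|\tK^{-1}\|_2$ and $\varepsilon$ is the mechanism of Cambier and Darve \cite{CD}, which \cite{SDA} follows. The identity above removes the need for their separate lemma on $\cK(x,\tN_\cY)\tK^{-1}$.

Theorem~\ref{thm:cross} lists more hypotheses than the statement of \cite[Theorem~4.3]{SDA}. The proof there uses (H1) and treats the selected nodes as a product grid, although nearest neighbors in a general point cloud need not form one. It attributes (H2) and (H3) to strong rank-revealing QR factorization. Appendix~\ref{app:qr} verifies both, with $q$ polynomial in $r$ and $p^d$, when the rows are selected from the chosen columns. It also shows that (H3) and the error bound can both fail when rows and columns are selected independently, as they are in \cite[Algorithm~2]{SDA}.
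\end{remark}

\section{Conclusion}\label{sec:conclusion}

The case analysis in the original proof of \eqref{eq:SDA} comes from evaluating both Lagrange bases at the same point. Once one evaluation point is moved away from the nodes, a single product estimate suffices. For displacements of at most $cm$ with $c<1/2$ fixed, the separation of the nodes alone gives the factor $p^C$. The quadratic spacing \eqref{eq:quad} of the Chebyshev nodes reduces that factor to a constant.

\appendix

\section{Auxiliary Results on the Choice of the Skeleton}\label{app:qr}

This appendix concerns only the hypotheses of Theorem~\ref{thm:cross}. We use the following guarantee of Gu and Eisenstat \cite{GE}. Let $M$ be a matrix with $n$ columns and rank at least $r$, fix $\tau\ge1$, and put $q_0=\sqrt{1+\tau^2r(n-r)}$. A strong rank-revealing QR (RRQR) factorization with parameter $\tau$ selects a submatrix $B$ of $r$ columns of $M$. It also gives an $n\times r$ matrix $V$, equal to the identity on the selected indices, such that
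\[
  \|V\|_2\le q_0,\qquad \|M-BV^\top\|_2\le q_0\,\sigma_{r+1}(M),\qquad \sigma_r(B)\ge\sigma_r(M)/q_0 .
\]
Here $\sigma_k$ is the $k$-th largest singular value, taken to be zero beyond the rank. The two-step selection below is that of Cheng, Gimbutas, Martinsson and Rokhlin \cite{CGMR}.

\begin{lemma}
Let $n=p^d$ and $1\le r\le\operatorname{rank}\bK$. Select $\tN_\cY$ by a strong RRQR factorization of $\bK$, with factors $B$ and $V$. Select $\tN_\cX$ by a strong RRQR factorization of $B^\top$. Then \textup{(H2)} and \textup{(H3)} hold with $q=q_0^3$, for every positive $\varepsilon$ in the nonempty range $\|\bK-BV^\top\|_2\le\varepsilon\le q_0\,\sigma_r(\bK)$.
\end{lemma}

\begin{proof}
The range is nonempty because $\sigma_{r+1}(\bK)\le\sigma_r(\bK)$. The matrix $B$ has rank $r$, so the second factorization is exact: $B=U\tK$ with $\|U\|_2\le q_0$. This gives (H2). It also gives $\sigma_r(\tK)\ge\sigma_r(B)/q_0\ge\sigma_r(\bK)/q_0^2\ge\varepsilon/q_0^3$, which is (H3).
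\end{proof}

\begin{remark}
Independent selection of rows and columns is known to be unsafe; see Park and Nakatsukasa \cite{PN}. The standard example applies here. Take $d=1$, $p=2$, $r=1$ and $t>0$. Let $\cK$ be the kernel of degree at most one in each variable with
\[
  \bK=\varepsilon\begin{pmatrix}t&1\\1&0\end{pmatrix}.
\]
Its interpolation error is zero. The first column has the largest norm, so it is a valid strong RRQR choice, and its residual is $\varepsilon/\sqrt{1+t^2}<\varepsilon$. By symmetry the same holds for the first row. For this skeleton $\tK=\varepsilon t$, and the cross approximation has error $\varepsilon/t$ in the $(2,2)$ entry. As $t\to0$, the ratio of this error to $\varepsilon$ is unbounded while all matrix sizes stay fixed.
\end{remark}

\end{document}
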